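# A short proof of the connection between regularization operators and support vector kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Smola, Schölkopf and Müller (1998) showed that the Green's function associated with a regularization operator is a Mercer kernel, and that a support vector machine with this kernel minimizes the corresponding regularized risk. Their proof, like the later one through reproducing kernel Hilbert spaces, relies on the duality theory of quadratic programming. We give a self-contained proof which compares the solution of the support vector program with a single other feasible point, obtained by splitting a list at its median, and then completes a square. It needs no duality theorem, no representer theorem and no matrix inverse. As a by-product, the same argument identifies all optimal offsets and applies to operators that annihilate the constants.

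*Keywords:* Support vector machines; Regularization networks; Green's functions; Mercer kernel; Median

## Nomenclature

$\langle\cdot\,\cdot\rangle$, $\|.\|$ = real dot product and its norm
$t_+$ = $\max(t,0)$
$(\mathbf x_i,y_i)$, $i=1,\dots,\ell$ = training data in $\mathbb R^n\times\mathbb R$
$\lambda>0$, $C=1/(\lambda\ell)$ = regularization constants
$\Phi$, $\mathcal F$ = feature map, feature space
$\hat P$, $G$ = regularization operator, Green's function of $\hat P^*\hat P$

## 1. Introduction

A support vector (SV) machine computes its estimate by solving a finite quadratic program. A regularization network minimizes the empirical risk plus a penalty $\|\hat Pf\|^2$ over a space of functions. The main result of Smola et al. (1998, Proposition 1) is that the two agree when the kernel is the Green's function of $\hat P^*\hat P$. We refer to that paper as SSM.

That the Green's function is a kernel takes one line to prove. The work lies in showing that the quadratic program delivers a minimizer of the risk. SSM compare two Wolfe duals, whose derivations they take from Vapnik (1995) and Smola and Schölkopf (1998). The route that has since become standard treats the Green's function as a reproducing kernel (Aronszajn, 1950; Girosi, 1998; Schölkopf and Smola, 2002; see also Steinke and Schölkopf, 2008; Fasshauer and Ye, 2011). This saves one of the two duals. The other is still justified by strong duality or the Karush–Kuhn–Tucker (KKT) theorem. We remove it too, by writing down explicitly the multiplier whose existence those theorems assert.

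Several of the ideas have precedents. The use of Green's functions follows Girosi et al. (1993). Testing a point against the vertex that minimizes the linearized objective goes back to Frank and Wolfe (1956), and its relation to duality gaps is well known (Jaggi, 2013). The closest work on SV machines is that of Hush et al. (2006), List et al. (2007) and Beck et al. (2018), who derive primal guarantees from dual optimality criteria. Burges and Crisp (2000) and Shevade et al. (2000) studied the determination of the offset, and Bi and Bennett (2002) used data shifted by $\pm\epsilon$. Our contribution is the short direct proof that results from combining these ideas with a median.

Sections 2 and 3 describe the two methods. Section 4 contains the theorem and its proof. Section 5 applies the argument to operators that annihilate the constants, and Section 6 compares it with the earlier proofs. Appendix A derives the integral form of Mercer's condition.

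## 2. Support vector machines

As in the proof given by SSM, we call $k$ a Mercer kernel if

$$k(\mathbf x,\mathbf y)=\langle\Phi(\mathbf x)\cdot\Phi(\mathbf y)\rangle \tag{1}$$

for some map $\Phi$ into a dot product space $\mathcal F$. For a cost function $c$, put $R_{\rm emp}[f]=\frac1\ell\sum_i c(f(\mathbf x_i),y_i)$. The SV method is designed to minimize

$$R_{\rm SV}[w,b]=R_{\rm emp}[f_w+b]+\frac\lambda2\|w\|^2,\qquad f_w:=\langle w\cdot\Phi(.)\rangle, \tag{2}$$

over $w\in\mathcal F$ and $b\in\mathbb R$. The standard cost is the $\epsilon$-insensitive one, with $\epsilon\ge0$:

$$c(t,y)=(|t-y|-\epsilon)_+=(y-t-\epsilon)_++(t-y-\epsilon)_+ . \tag{3}$$

For this cost the machine solves the following program, in which $K_{ij}=k(\mathbf x_i,\mathbf x_j)$ and $\alpha_i=\beta_i-\beta_i^*$:

$$\begin{aligned}
&\text{minimize}&& W(\beta)=\frac12\sum_{i,j}\alpha_i\alpha_jK_{ij}-\sum_i\alpha_iy_i+\epsilon\sum_i(\beta_i+\beta_i^*)\\
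&\text{over}&& B=\Big\{\beta=(\beta_i,\beta_i^*)_{i=1}^\ell\in[0,C]^{2\ell}:\ \sum_i\beta_i=\sum_i\beta_i^*\Big\}.
\end{aligned} \tag{4}$$

This is Eq. (7) of SSM, with the sign of the term in $y_i$ corrected to agree with $\alpha_i=\beta_i-\beta_i^*$. The set $B$ is nonempty, compact and convex, so a solution $\beta$ exists. Put

$$h=\sum_i\alpha_ik(\mathbf x_i,.),\qquad e_i=y_i-h(\mathbf x_i). \tag{5}$$

The output of the machine is $h+b$. For the offset $b$ we take any *median of the $2\ell$ numbers $e_i\pm\epsilon$*, i.e. any point of the closed interval between the $\ell$th and the $(\ell+1)$st smallest. Corollary 3 shows that these are exactly the offsets given by the customary KKT rule. We do not assume any relation between Eqs. (2) and (4).

## 3. Regularization networks

Let $\mathcal H$ be a vector space of real functions on $\mathbb R^n$, and let $\hat P$ be a linear map from $\mathcal H$ into a dot product space. Neither space has to be complete. The regularized risk is

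$$R_{\rm reg}[f,b]=R_{\rm emp}[f+b]+\frac\lambda2\|\hat Pf\|^2,\qquad f\in\mathcal H,\ b\in\mathbb R. \tag{6}$$

As in Eqs. (9)–(12) of SSM, the offset is not penalized.

A Green's function of $\hat P^*\hat P$ is a family $G_{\mathbf x}\in\mathcal H$ with $\hat P^*\hat PG_{\mathbf x}=\delta_{\mathbf x}$. By the definitions of the adjoint and of $\delta_{\mathbf x}$, this means

$$\langle\hat Pf\cdot\hat PG_{\mathbf x}\rangle=f(\mathbf x)\qquad\text{for all } f\in\mathcal H \text{ and all } \mathbf x. \tag{7}$$

We write $G(\mathbf x,\mathbf y)=G_{\mathbf x}(\mathbf y)$ and $D_{ij}=\langle\hat PG_{\mathbf x_i}\cdot\hat PG_{\mathbf x_j}\rangle$.

SSM minimize Eq. (6) over kernel expansions, whereas we minimize over all of $\mathcal H$. If Eq. (7) is granted only for the functions $f=G_{\mathbf y}$ to which they apply it, one may take $\mathcal H$ to be the span of these functions, and their statement is still covered.

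## 4. The equivalence of both methods

**Proposition 1 (Green's functions and Mercer kernels).** *Let $G$ be a Green's function of $\hat P^*\hat P$, and let $k=G$.*

*(i) $G$ is a Mercer kernel, and $D=K$.*

*(ii) Let the cost be given by Eq. (3). Let $\beta$ be any solution of Eq. (4), and let $h+b$ be the resulting output. Then $(h,b)$ minimizes $R_{\rm reg}$. More precisely, for all $f\in\mathcal H$ and $b'\in\mathbb R$,*

$$R_{\rm reg}[f,b']\ \ge\ R_{\rm reg}[h,b]+\frac\lambda2\|\hat P(f-h)\|^2. \tag{8}$$

**Proof.** (i) As observed by SSM, Eq. (7) gives $G(\mathbf x,\mathbf y)=\langle\hat PG_{\mathbf x}\cdot\hat PG_{\mathbf y}\rangle$. This proves both assertions and shows that $K$ is symmetric.

(ii) For $\gamma\in B$ and any function $f$, put

$$L_\gamma[f]=\sum_i\gamma_i\big(y_i-f(\mathbf x_i)-\epsilon\big)+\sum_i\gamma_i^*\big(f(\mathbf x_i)-y_i-\epsilon\big).$$

Since $\sum\gamma_i=\sum\gamma_i^*$, and $st\le Ct_+$ whenever $0\le s\le C$, Eq. (3) yields

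$$L_\gamma[f]=L_\gamma[f+b']\le\frac1\lambda R_{\rm emp}[f+b']. \tag{9}$$

We now choose $\gamma$ so that equality holds at $(h,b)$. Split the numbers $e_i\pm\epsilon$ into an upper half of $\ell$ numbers $\ge b$ and a lower half of $\ell$ numbers $\le b$, breaking ties arbitrarily. Set $\gamma_i=C$ if $e_i-\epsilon$ is in the upper half, set $\gamma_i^*=C$ if $e_i+\epsilon$ is in the lower half, and set all other entries to $0$.

If the upper half contains $m$ of the numbers $e_i-\epsilon$, it contains $\ell-m$ of the numbers $e_i+\epsilon$, which leaves $m$ of those for the lower half. Hence $\gamma\in B$. By construction, each term $st$ of $L_\gamma[h+b]$ has either $s=C$ and $t\ge0$, or $s=0$ and $t\le0$. So it equals $Ct_+$, and equality holds in Eq. (9).

At the solution $\beta$ we have $\partial W/\partial\beta_i=-(e_i-\epsilon)$ and $\partial W/\partial\beta_i^*=e_i+\epsilon$. The derivative of $W$ at $\beta$ in the direction $\gamma-\beta$ is therefore $L_\beta[h]-L_\gamma[h]$. It is nonnegative, because the segment from $\beta$ to $\gamma$ lies in $B$. Thus

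$$L_\beta[h]\ \ge\ L_\gamma[h]=\frac1\lambda R_{\rm emp}[h+b]. \tag{10}$$

Finally, Eq. (7) gives

$$L_\beta[h]-L_\beta[f]=\sum_i\alpha_i\,(f-h)(\mathbf x_i)=\langle\hat P(f-h)\cdot\hat Ph\rangle. \tag{11}$$

Using Eq. (9) for $\beta$, then Eq. (11), then Eq. (10), we obtain

$$\begin{aligned}
\frac1\lambda R_{\rm reg}[f,b']&\ge L_\beta[f]+\frac12\|\hat Pf\|^2\\
&=L_\beta[h]+\frac12\|\hat Ph\|^2+\frac12\|\hat P(f-h)\|^2\\
&\ge\frac1\lambda R_{\rm reg}[h,b]+\frac12\|\hat P(f-h)\|^2 .\qquad\blacksquare
\end{aligned}$$

The proof does not use the regularization network program, Eq. (12) of SSM, but the equivalence of the two programs follows at once. Theirs has $KD^{-1}K$ in place of $K$ and expansion coefficients $D^{-1}K\alpha$, with a pseudoinverse if necessary. By (i), the matrix is again $K$, and the coefficients differ from $\alpha$ by a vector $v$ with $Kv=0$. Then $\|\hat P\sum_iv_iG_{\mathbf x_i}\|^2=v^{t}Kv=0$, so by Eq. (7) both expansions define the same function.

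The proof of SSM concerns the cost of Eq. (3). Their statement can also be read as a claim about Eq. (2) with any cost. That reading involves no quadratic program, and we include its standard proof for completeness. The projection step is that of the representer theorem (Kimeldorf and Wahba, 1971).

**Proposition 2 (arbitrary cost functions).** *Let $c$ be any function with values in $\mathbb R\cup\{+\infty\}$, and let $\Phi$ be any feature map of $G$. Then the minimizers of $R_{\rm reg}$ are exactly the pairs $(f_w,b)$ for which $(w,b)$ minimizes $R_{\rm SV}$. Here minimizers are required to have finite risk.*

**Proof.** First let $\Phi(\mathbf x)=\hat PG_{\mathbf x}$ and $\mathcal F=\hat P\mathcal H$. Substituting $w=\hat Pf$ gives $f_w=f$ by Eq. (7). Hence $R_{\rm SV}[\hat Pf,b]=R_{\rm reg}[f,b]$, and the two problems coincide.

It remains to see that the minimizing pairs $(f_w,b)$ do not depend on the feature map. A nonzero component of $w$ orthogonal to $\Phi(\mathbf x_1),\dots,\Phi(\mathbf x_\ell)$ increases $\|w\|$ and leaves the empirical risk unchanged. So only vectors $w=\sum_ia_i\Phi(\mathbf x_i)$ need be considered. For these, $f_w=\sum_ia_iG_{\mathbf x_i}$ and $\|w\|^2=a^{t}Ka$, and neither depends on $\Phi$. ■

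We return to the cost of Eq. (3) and check that the median is the usual offset.

**Corollary 3 (all minimizers).** *In Proposition 1(ii), every minimizer of $R_{\rm reg}$ has the form $(h,b')$, and the following are equivalent:*

*(a) $(h,b')$ is a minimizer;*

*(b) $b'$ is a median of the numbers $e_i\pm\epsilon$;*

*(c) $b'$ satisfies the KKT conditions, i.e. for all $i$,*

$$\beta_i(e_i-\epsilon-b')=C(e_i-\epsilon-b')_+,\qquad \beta_i^*(b'-e_i-\epsilon)=C(b'-e_i-\epsilon)_+ . \tag{12}$$

**Proof.** By Eq. (8), a minimizer $(f,b')$ has $\hat P(f-h)=0$, so $f=h$ by Eq. (7).

Since $2(|t|-\epsilon)_+=|t-\epsilon|+|t+\epsilon|-2\epsilon$, minimizing $R_{\rm emp}[h+b']$ means minimizing the sum of the distances from $b'$ to the numbers $e_i\pm\epsilon$. Pairing the $j$th smallest number with the $j$th largest shows that this sum is least exactly at the medians. Hence (a) and (b) are equivalent.

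By Eqs. (9) and (10), $L_\beta[h]=R_{\rm emp}[h+b]/\lambda$. So (a) holds if and only if $L_\beta[h+b']\le R_{\rm emp}[h+b']/\lambda$ is an equality. This inequality holds term by term, and equality in every term is Eq. (12). ■

In particular, $0<\beta_i<C$ forces $b=e_i-\epsilon$, which is the familiar formula for the offset.

## 5. Operators that annihilate the constants

If $\mathcal H$ contains the constants and $\hat P$ annihilates them, Eq. (7) cannot hold. The proof above nevertheless applies to such operators. The resulting kernels are conditionally positive definite of order one, a class considered in Section 7 of SSM.

**Corollary 4 (conditional Green's functions).** *Let $k$ be symmetric. Suppose that, whenever $\sum_ia_i=0$, the function $u=\sum_ia_ik(\mathbf x_i,.)$ lies in $\mathcal H$ and*

$$\langle\hat Pf\cdot\hat Pu\rangle=\sum_ia_if(\mathbf x_i)\qquad\text{for all }f\in\mathcal H. \tag{13}$$

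*Then Proposition 1(ii) holds for $k$.*

**Proof.** The proof of (ii) used only the symmetry of $K$, the fact that $h\in\mathcal H$, and Eq. (11). The last two follow from the hypothesis with $a=\alpha$, since $\sum_i\alpha_i=0$. ■

**Example 5 (linear splines).** Let $\mathcal H$ consist of the locally absolutely continuous functions on $\mathbb R$ with $f'\in L^2$. Take $\hat Pf=f'$ and $k(x,y)=-|x-y|/2$, and put $T=\max_ix_i$. If $\sum_ia_i=0$, then $u'=-\sum_ia_i1_{(x_i,T)}$ almost everywhere, and

$$\int f'u'\,\mathrm dx=-\sum_ia_i\big(f(T)-f(x_i)\big)=\sum_ia_if(x_i).$$

The SV machine with this kernel therefore minimizes $R_{\rm emp}[f]+\frac\lambda2\int f'^2\,\mathrm dx$ over $\mathcal H$. Note that $k$ has no feature map, since it vanishes on the diagonal but not elsewhere.

## 6. Discussion

The three proofs that the output of Eq. (4) minimizes the regularized risk compare as follows.

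| | SSM | Reproducing kernel route | Proposition 1 |
|---|---|---|---|
| Dual programs to be derived | two | one | none |
| Strong duality or KKT theorem | used | used | not used |
| Inverse or pseudoinverse of $D$ | used | not used | not used |
| Minimality shown over | kernel expansions | all of $\mathcal H$ | all of $\mathcal H$ |

The only fact about optimization in the proof of Proposition 1 is that a function minimal at the left end of an interval has a nonnegative derivative there. One could also avoid the KKT theorem by perturbing two coefficients at a time, which leads to optimality conditions like those of Shevade et al. (2000). That argument distinguishes coefficients according to which bounds they attain. The median requires no such distinction, and it handles ties, singular $K$ and solutions with all coefficients at their bounds in the same way.

The simplification concerns the complete argument. Part (i) and Proposition 2 were already as simple as we know how to make them, and we claim no novelty there. A proof that quotes SV duality, as that of SSM does, occupies fewer printed lines. That duality is the one substantial ingredient of the earlier proofs, and here it is replaced by counting the entries in the two halves of a list.

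## Appendix A. Mercer's integral condition

SSM infer admissibility directly from Eq. (1). For completeness we derive the integral inequality, their Eq. (8), by a standard averaging argument.

Let $k$ satisfy Eq. (1). Suppose that $k$ and $g:\mathbb R^n\to\mathbb R$ are Borel measurable and that $q(\mathbf x,\mathbf y)=k(\mathbf x,\mathbf y)g(\mathbf x)g(\mathbf y)$ is integrable. By the Cauchy–Schwarz inequality, this covers every $g\in L^2(\mathbb R^n)$ when $k$ is continuous and square integrable, which is the setting in which SSM state the condition. We claim that $\iint q\ge0$.

The sets $A_M=\{\mathbf x:\|\mathbf x\|\le M,\ q(\mathbf x,\mathbf x)\le M\}$ increase to $\mathbb R^n$, so their measures satisfy $0<|A_M|<\infty$ for large $M$. For any points $\mathbf z_1,\dots,\mathbf z_N$,

$$\sum_{i,j=1}^Nq(\mathbf z_i,\mathbf z_j)=\Big\|\sum_{i=1}^Ng(\mathbf z_i)\Phi(\mathbf z_i)\Big\|^2\ge0 .$$

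Averaging over $(\mathbf z_1,\dots,\mathbf z_N)\in A_M^N$ gives

$$NM+\frac{N(N-1)}{|A_M|^2}\iint_{A_M\times A_M}q\ \ge\ 0 .$$

Divide by $N^2$ and let $N\to\infty$ to obtain $\iint_{A_M\times A_M}q\ge0$. The claim follows by dominated convergence as $M\to\infty$.
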